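# A Short Energy Proof for Distributed Optimization of Nonlinear Multiagent Systems With Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Hong, and Ji showed that a high-gain controller with an internal model steers the outputs of uncertain nonlinear agents to the minimizer of a sum of local costs, semi-globally and in spite of disturbances from linear exosystems. Their theorem assumes minimum-phase agents of relative degree one, a connected undirected graph, and differentiable convex costs of which one is strongly convex. We give a shorter proof for the same controller and the same assumptions. The internal model is treated as a stable linear filter and receives no Lyapunov function. One integral estimate for a fixed energy then yields the theorem and a formula for a sufficient gain. Under their linear growth and dissipation conditions, the same estimate yields their global theorem.**

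***Index Terms*—Distributed optimization, energy estimate, high-gain feedback, internal model (IM), semi-global stability.**

## I. INTRODUCTION

In distributed optimization, a network of agents must agree on the minimizer of a sum of costs, although each agent knows only one summand. For integrator agents, this is achieved by combining gradient descent with proportional-integral consensus (see [2], [3]). Such algorithms have a natural passivity or dissipativity interpretation (see [4], [5]).

Physical agents, however, have nonlinear dynamics and are subject to disturbances. Wang, Hong, and Ji [1] added an internal model (IM) from output regulation theory [6] and proved exact semi-global convergence for minimum-phase agents of relative degree one [1, Th. 1]. Their proof is a level-set argument of the kind familiar from [7]. It combines three Lyapunov functions with weights that depend on the initial region, and then enlarges the level sets according to those weights. Later papers treat other plants or graphs by separating a reference generator from a tracking controller (see [8]–[10]). They therefore analyze different closed loops, and we know of no simpler published proof for the controller of [1].

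In this paper, we prove that theorem without a composite Lyapunov function. In the error system of [1], the IM state never enters a nonlinearity, so it need not be confined to a prescribed compact set. An $L^2$ bound is enough, and variation of constants supplies one.

The contribution is twofold.

1) The semi-global theorem is proved under its original assumptions with one unweighted energy, one compact set, and one completion of a square. A formula for a sufficient gain comes with the proof.
2) The global theorem [1, Th. 2], which replaces the minimum-phase assumption by a global dissipation inequality and linear growth, follows from the same estimate.

The controller, the error coordinates, inequality (4), and the summands of our energy come from [1], and everything we need about them is proved below. The cancellation of the integral term is the passivity property described in [4]. Bounding a stable linear block in $L^2$ is a classical device of input-output theory [11] and high-gain adaptive control [12]. Our contribution is to use that device, with a first-exit argument, in place of the Lyapunov construction of [1].

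Section II states the problem, and Section III derives the error system. Section IV proves the two theorems, Section V applies the first to consensus, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm or its induced matrix norm, $\mathbf 1$ is the vector of ones, and $L^+$ is the Moore–Penrose inverse of $L$. Omitting the agent index means stacking vectors, or forming block diagonal matrices. $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

## II. PROBLEM FORMULATION

Let $N$ agents communicate over an undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$, so that $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$. Agent $i$ holds a cost $f_i:\mathbb R\to\mathbb R$, and the network is to minimize

$$f(s)=\sum_{i=1}^N f_i(s).\tag{1}$$

The agents obey

$$\dot z_i=g_{i1}(z_i,y_i,w),\qquad \dot y_i=g_{i2}(z_i,y_i,w)+q_i(t)+u_i.\tag{2}$$

Here $y_i,u_i\in\mathbb R$, the functions $g_{i1},g_{i2}$ are $C^1$, and the unknown constant $w$ lies in a compact set $\mathbb W$. The disturbances are

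$$q_i=\delta_i(v_i,w),\qquad \dot v_i=S_iv_i,\qquad v_i(0)\in\mathbb V_i,\tag{3}$$

where $\mathbb V_i$ is compact and $\delta_i$ is a polynomial in $v_i$ whose coefficients are bounded on $\mathbb W$. The signals $q_i$ may be unbounded.

A control is *distributed* if agent $i$ uses only $\nabla f_i(y_i)$, $(Ly)_i$, and its own controller state, which starts at zero.

*Definition 1:* The *semi-global* problem asks, for each $\rho>0$, for a distributed control with the following property. Whenever $|z(0)|,|y(0)|\le\rho$, $w\in\mathbb W$, and $v_i(0)\in\mathbb V_i$, the closed loop has a unique solution on $[0,\infty)$ and all $y_i(t)$ tend to a common minimizer of $f$. The *global* problem asks for one control that does this for all $z(0),y(0)$.

The assumptions are those of [1], with the same numbering.

*Assumption 1:* The graph is connected.

*Assumption 2:* Each $f_i$ is differentiable and convex, and some $f_{i_0}$ is $m$-strongly convex with $m>0$.

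*Remark 1:* By Assumption 1, $\ker L=\operatorname{span}\{\mathbf 1\}$. Hence on $\mathbf 1^\perp$ the matrix $L^+$ is positive definite and $LL^+$ is the identity. By Assumption 2, each $\nabla f_i$ is continuous and nondecreasing, $f$ has a unique minimizer $y^*$, and $\sum_i\nabla f_i(y^*)=0$. Put $\psi_i(e_i)=\nabla f_i(y^*+e_i)-\nabla f_i(y^*)$. Then, for some $\mu>0$,

$$e^\top\psi(e)+e^\top Le\ \ge\ me_{i_0}^2+e^\top Le\ \ge\ \mu|e|^2,\qquad e\in\mathbb R^N.\tag{4}$$

Indeed, the middle quadratic form is nonnegative, and it vanishes only if $e$ is a multiple of $\mathbf 1$ with $e_{i_0}=0$.

*Assumption 3:* For each $w\in\mathbb W$, the equation $g_{i1}(z_i,y^*,w)=0$ has exactly one solution $z_i^*=z_i^*(w)$.

*Assumption 4:* There are $C^2$ functions $V_i$ and $\underline\alpha_i,\overline\alpha_i\in\mathcal K_\infty$ such that, for all $\bar z_i$ and all $w\in\mathbb W$,

$$\underline\alpha_i(|\bar z_i|)\le V_i(\bar z_i)\le\overline\alpha_i(|\bar z_i|),\qquad \nabla V_i(\bar z_i)^\top g_{i1}(z_i^*+\bar z_i,y^*,w)\le-|\bar z_i|^2.\tag{5}$$

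*Remark 2:* To choose one gain for all $w$, we need $z_i^*$ to be bounded on $\mathbb W$. This is left implicit in [1], and it follows from (5). Fix $w_0$ and consider the compact set $D=\{z_i:V_i(z_i-z_i^*(w_0))\le1\}$. On the level where equality holds,

$$\nabla V_i(z_i-z_i^*(w_0))^\top g_{i1}(z_i,y^*,w)<0$$

for $w=w_0$, and hence for all $w\in\mathbb W$ near $w_0$. For such $w$, the set $D$ is forward invariant under $\dot z_i=g_{i1}(z_i,y^*,w)$. All solutions of this equation tend to $z_i^*(w)$ by (5), so $z_i^*(w)\in D$. Finitely many such neighborhoods cover $\mathbb W$.

## III. INTERNAL MODEL AND PROBLEM CONVERSION

This section recalls the controller of [1] and derives its error system.

The signal to be cancelled is $\bar q_i=q_i+g_{i2}(z_i^*,y^*,w)$, a polynomial in $v_i$ of bounded degree. Differentiation along $\dot v_i=S_iv_i$ acts linearly on the finite-dimensional space of such polynomials. By the Cayley–Hamilton theorem, there is a monic polynomial $p_i$, of degree $s_i\ge1$, with $p_i(d/dt)\bar q_i=0$ for all admissible $v_i(0)$ and $w$. Fix any such $p_i$, for instance the minimal one used in [1].

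Let $\Phi_i$ be the companion matrix of $p_i$, let $\Psi_i=[1\ 0\ \cdots\ 0]$, and let $\tau_i=(\bar q_i,\dot{\bar q}_i,\dots,\bar q_i^{(s_i-1)})^\top$. Then

$$\dot\tau_i=\Phi_i\tau_i,\qquad \bar q_i=\Psi_i\tau_i.\tag{6}$$

This pair is observable, so we may fix any $G_i$ that makes $M_i=\Phi_i+G_i\Psi_i$ Hurwitz. With a gain $\kappa>0$, the controller is

$$\begin{aligned}
\dot\eta_i&=M_i\eta_i+G_iu_i, &&\eta_i(0)=0,\\
\dot\zeta_i&=\kappa(Ly)_i, &&\zeta_i(0)=0,\\
u_i&=-\kappa\big(\nabla f_i(y_i)+(Ly)_i+\zeta_i\big)-\Psi_i\eta_i.
\end{aligned}\tag{7}$$

Introduce the errors

$$\bar z_i=z_i-z_i^*,\quad e_i=y_i-y^*,\quad \bar\eta_i=\eta_i-\tau_i-G_ie_i,\quad \bar\zeta_i=\zeta_i+\nabla f_i(y^*),\tag{8}$$

and write $x=(\bar z,e)$ and $X=(x,\bar\eta,\bar\zeta)$. With $b_i=g_{i2}(z_i,y_i,w)-g_{i2}(z_i^*,y^*,w)$, define

$$h_1=g_1(z,y,w),\qquad h_2=MGe-Gb,\qquad h_3=b-\Psi Ge.$$

These are functions of $(x,w)$ alone, and they vanish at $x=0$.

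*Lemma 1:* Under Assumptions 1–3, the change of variables (8) turns the closed loop (2), (7) into the system

$$\begin{aligned}
\dot{\bar z}&=h_1, &\qquad \dot e&=h_3-\Psi\bar\eta-\kappa\big(\psi(e)+Le+\bar\zeta\big),\\
\dot{\bar\eta}&=M\bar\eta+h_2, &\dot{\bar\zeta}&=\kappa Le
\end{aligned}\tag{9}$$

on the invariant subspace $\mathcal X=\{X:\mathbf 1^\top\bar\zeta=0\}$. Each initial state has a unique maximal forward solution. If Assumption 4 also holds, then for each $\rho$ there is an $r$, independent of $\kappa$, $w$, and $v(0)$, such that $|z(0)|,|y(0)|\le\rho$ implies $|X(0)|\le r$.

*Proof:* By (2) and (6), $\dot e=b+\Psi\tau+u$. Therefore

$$\dot{\bar\eta}=M\eta+Gu-\Phi\tau-G(b+\Psi\tau+u)=M(\eta-\tau)-Gb.$$

Substituting $\eta-\tau=\bar\eta+Ge$, the formula for $u$, and $Ly=Le$ gives (9). Also $\mathbf 1^\top\bar\zeta(0)=\sum_i\nabla f_i(y^*)=0$, and $\mathbf 1^\top L=0$ makes $\mathcal X$ invariant.

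The vector field is continuous, so local solutions exist. It is locally Lipschitz except for the term $-\kappa\psi(e)$, and $(e-e')^\top(\psi(e)-\psi(e'))\ge0$. Gronwall's inequality for the squared distance between two solutions thus gives forward uniqueness.

Finally, Remark 2 bounds $z^*$, and hence $\tau(0)$, uniformly in $w$ and $v(0)$. The last assertion now follows from (8). ∎

By Lemma 1, it remains to show that the solutions of (9) in $\mathcal X$ exist for all time and tend to zero.

## IV. MAIN RESULTS

Both theorems use the energy

$$E=V(\bar z)+\tfrac12|e|^2+\tfrac12\bar\zeta^\top L^+\bar\zeta,\qquad V(\bar z)=\sum_{i=1}^NV_i(\bar z_i).\tag{10}$$

It is positive definite and radially unbounded in $(x,\bar\zeta)$ for $\bar\zeta\in\mathbf 1^\perp$, and it involves neither $\bar\eta$ nor $\kappa$. Let $\gamma$ be the largest of the $L^1$, $L^2$, and $L^\infty$ norms of $t\mapsto|\exp(Mt)|$ on $[0,\infty)$. It is finite because $M$ is Hurwitz.

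### A. The Semi-Global Case

*Theorem 1:* Let Assumptions 1–4 hold. For every $r>0$ there is a $\kappa^*>0$ such that, for all $\kappa\ge\kappa^*$ and $w\in\mathbb W$, the origin of (9) in $\mathcal X$ is stable, and every solution in $\mathcal X$ with $|X(0)|\le r$ is bounded on $[0,\infty)$ and tends to zero. Consequently, the control (7) solves the semi-global problem.

*Proof:* Let $c$ be the maximum of $E$ over $|X|\le r$, and define the compact set

$$K=\{x:V(\bar z)+\tfrac12|e|^2\le c+1\}.$$

*1) Choice of the gain.* The functions $g_{i1},g_{i2}$ are $C^1$, $z^*$ is bounded, and $V$ is $C^2$ with $\nabla V(0)=0$. By the mean value theorem, there is a constant $C$ such that, on $K\times\mathbb W$,

$$|\nabla V|,\ |h_2|,\ |h_3|\le C|x|,\qquad |h_1(\bar z,e,w)-h_1(\bar z,0,w)|\le C|e|.$$

Put $\ell=1+C+C^2$. Using (5) and $-|\bar z|^2\le-|x|^2+|e||x|$, we obtain on $K\times\mathbb W$

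$$\nabla V^\top h_1+e^\top h_3\le-|x|^2+\ell|e||x|,\qquad |h_2|\le\ell|x|.\tag{11}$$

Nothing so far depends on $\kappa$. Take

$$\kappa\ge\kappa^*:=\mu^{-1}\max\{(1+\gamma)^2\ell^2,\ \gamma^2r^2\}.\tag{12}$$

*2) Energy estimate.* Suppose that (11) holds along a solution on $[0,T]$. In $\dot E$, the terms $-\kappa e^\top\bar\zeta$ and $\kappa\bar\zeta^\top L^+Le$ cancel. By (4), (11), $|\Psi|=1$, and completion of the square in $|e|$,

$$\dot E\le-|x|^2+|e|\big(\ell|x|+|\bar\eta|\big)-\kappa\mu|e|^2\le-|x|^2+\frac{(\ell|x|+|\bar\eta|)^2}{4\kappa\mu}.\tag{13}$$

Write $\|\cdot\|_p$ for the norm of $L^p[0,T]$. Young's convolution inequality $\|k*h\|_p\le\|k\|_1\|h\|_p$, applied to

$$\bar\eta(t)=\exp(Mt)\bar\eta(0)+\int_0^t\exp(Ms)\,h_2(x(t-s),w)\,ds,$$

gives

$$\|\bar\eta\|_p\le\gamma|\bar\eta(0)|+\gamma\ell\|x\|_p,\qquad p=2,\infty.\tag{14}$$

Integrating (13) and using (14) with $p=2$, we get

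$$E(T)+\|x\|_2^2\le E(0)+\frac{\big((1+\gamma)\ell\|x\|_2+\gamma|\bar\eta(0)|\big)^2}{4\kappa\mu}.$$

Since $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ and $\kappa\mu\ge(1+\gamma)^2\ell^2$, it follows that

$$E(T)+\frac12\int_0^T|x|^2\,dt\ \le\ E(0)+\frac{\gamma^2|\bar\eta(0)|^2}{2\kappa\mu}.\tag{15}$$

*3) Boundedness and stability.* Let $|X(0)|\le r$. If $E$ reached $c+1$ at a first time $T$, then $x$ would lie in $K$ on $[0,T]$, and (12) and (15) would give $E(T)\le c+\frac12$. So $x$ never leaves $K$, and (14) and (15) hold throughout the interval of existence.

Now (15) bounds $x$ and $\bar\zeta$, and (14) with $p=\infty$ bounds $\bar\eta$. The solution is therefore bounded and exists on $[0,\infty)$. These bounds tend to zero with $X(0)$, which proves stability.

*4) Convergence.* By (15), $|x|^2$ is integrable on $[0,\infty)$. By (9), its derivative is bounded. Hence $x\to0$ (Barbalat's lemma). Then $h_2\to0$, and dominated convergence in the formula for $\bar\eta$ gives $\bar\eta\to0$. Now (9) shows that $\dot{\bar\zeta}\to0$ and $\dot e+\kappa\bar\zeta\to0$. Integrating over $[t,t+1]$ yields

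$$\kappa\bar\zeta(t)=e(t)-e(t+1)+o(1)\to0.$$

Thus $X\to0$, and Lemma 1 gives the last assertion of the theorem. ∎

*Remark 3:* In [1, Th. 1], $(e,\bar\zeta)$ is expressed in orthonormal coordinates on $\mathbb R^N\times\mathbf 1^\perp$, and the initial state lies in a product of four balls of radius $\rho$. Theorem 1 with $r=2\rho$ contains that statement.

*Remark 4:* The proof in [1] puts a quadratic form in $\bar\eta$ into the Lyapunov function. Its derivative produces a multiple of $|\bar z|^2$ that the gain cannot dominate. This is the reason for the region-dependent weights and the second family of level sets. In (13), by contrast, $\bar\eta$ appears only with the factor $1/\kappa$, so any finite gain from $x$ to $\bar\eta$ is harmless. The Lyapunov equations for $M_i$, the smooth majorants from [6, Lemma 7.8], and the orthogonal decomposition are not needed. Nor is the second derivative of the output, which the last step in [1] uses, so $\nabla f_i$ is never differentiated.

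### B. The Global Case

For the global problem, [1] replaces Assumption 4 by the following condition.

*Assumption 5:* There are $C^1$ functions $V_i$, with $\mathcal K_\infty$ bounds as in (5), and a constant $\nu>0$ such that, for all $\bar z_i$, $e_i$, and $w\in\mathbb W$,

$$\nabla V_i(\bar z_i)^\top g_{i1}(z_i^*+\bar z_i,y^*+e_i,w)\le-|\bar z_i|^2+\nu e_i^2,\qquad |b_i|\le\nu(|\bar z_i|+|e_i|).$$

*Theorem 2:* Let Assumptions 1–3 and 5 hold. There is a $\kappa^*>0$ such that, for all $\kappa\ge\kappa^*$ and $w\in\mathbb W$, the origin of (9) is globally asymptotically stable in $\mathcal X$. Consequently, the control (7) solves the global problem.

*Proof:* The bound on $b$ gives $|h_2|,|h_3|\le C|x|$ everywhere, for some constant $C$. Hence (11) holds for all $x$ with $\ell=1+\nu+C$. Take $\kappa^*=(1+\gamma)^2\ell^2/\mu$, which is all that Step 2 requires. Then (14) and (15) hold along every solution, throughout its interval of existence. The second paragraph of Step 3 and Step 4 apply unchanged. ∎

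## V. APPLICATIONS TO CONSENSUS

As observed in [1], quadratic costs turn Theorem 1 into consensus results. In average consensus the minimizer depends on the initial state, so we state the hypothesis uniformly in that value.

*Corollary 1:* Let Assumption 1 hold and let $\rho>0$. In each of the following cases, one gain in (7) gives the stated limit for all $|z(0)|,|y(0)|\le\rho$, $w\in\mathbb W$, and $v_i(0)\in\mathbb V_i$.

1) Let $f_i(s)=\frac12(s-y_0)^2$ for a nonempty set of agents, and let $f_i=0$ for the others. If Assumptions 3 and 4 hold at $y^*=y_0$, then $y_i(t)\to y_0$ for all $i$.
2) Let $f_i(s)=\frac12(s-y_i(0))^2$. If Assumptions 3 and 4 hold at every $y^*\in[-\rho,\rho]$ with the same functions $V_i$, then $y_i(t)\to\frac1N\sum_jy_j(0)$ for all $i$.

*Proof:* Case 1 is an instance of Theorem 1. In case 2, the minimizer $y^*$ is the average of the $y_j(0)$ and lies in $[-\rho,\rho]$. Inequality (4) holds with $m=1$ and a fixed $\mu$, and $|\bar\zeta(0)|=|y^*\mathbf 1-y(0)|\le\rho$. Regard $(w,y^*)$ as the unknown parameter, ranging over the compact set $\mathbb W\times[-\rho,\rho]$. Remark 2, Lemma 1, and Step 1 then give constants $r$ and $\ell$ that serve all the initial states, so (12) gives a common gain. ∎

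## VI. CONCLUSION

The semi-global and global theorems of [1] both follow, under their respective assumptions, from the single estimate (15). Leaving the IM out of the energy allows the compact set to be fixed at the outset and removes all Lyapunov weights. The two cases differ only in whether (11) holds on that set or everywhere.

## REFERENCES

[1] X. Wang, Y. Hong, and H. Ji, "Distributed optimization for a class of nonlinear multiagent systems with disturbance rejection," *IEEE Trans. Cybern.*, vol. 46, no. 7, pp. 1655–1666, 2016.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. 48th Annu. Allerton Conf. Commun. Control Comput.*, 2010, pp. 557–561.

[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[4] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," arXiv:1609.04666, 2016.

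[5] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

[6] J. Huang, *Nonlinear Output Regulation: Theory and Applications*. Philadelphia, PA, USA: SIAM, 2004.

[7] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, no. 5, pp. 1443–1488, 1995.

[8] Y. Tang and X. Wang, "Optimal output consensus for nonlinear multiagent systems with both static and dynamic uncertainties," *IEEE Trans. Autom. Control*, vol. 66, no. 4, pp. 1733–1740, 2021.

[9] T. Liu, Z. Qin, Y. Hong, and Z.-P. Jiang, "Distributed optimization of nonlinear multiagent systems: A small-gain approach," *IEEE Trans. Autom. Control*, vol. 67, no. 2, pp. 676–691, 2022.

[10] J. Zhang, L. Liu, X. Wang, and H. Ji, "Distributed optimal output consensus of uncertain nonlinear multi-agent systems over unbalanced directed networks via output feedback," arXiv:2111.08482, 2021.

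[11] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. New York, NY, USA: Academic Press, 1975.

[12] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*. London, U.K.: Springer, 1993.
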